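\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}
\title[R\'enyi Entropy and Finitary Isomorphisms]{R\'enyi Entropy and the Coding Radius of Finitary\\Isomorphisms between $b$-adic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far an invertible stationary code must look in order to convert one memoryless source into another. Let $\cP$ and $\cQ$ be distributions over countable alphabets whose R\'enyi entropies are finite at some order below one. Assume that their masses are powers of $1/b$ for an integer $b\geq2$, and that the ratios of the masses of each generate the group $b^{\Z}$. We prove that if $H_\alpha(\cP)$ and $H_\alpha(\cQ)$ have the same value and slope at $\alpha=1$, then there is an isomorphism between the sources whose coding radii, in both directions, have finite moments of every order below $1$. This is sharp: if the slopes differ, no moment of order above $1/2$ is finite, and both radii have finite mean only if $\cP$ and $\cQ$ differ by a relabeling. Harvey and Peres asked whether a code between sources of equal entropy with a finite moment of order $1-1/k$ must preserve the $k$-th moment of the information. It follows that the answer is negative for every $k\geq3$, already over finite alphabets.
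\end{abstract}
\maketitle

\section{Introduction}
The R\'enyi entropy of a distribution $\cP$ over a countable alphabet is
\begin{equation}
 H_\alpha(\cP)=\frac1{1-\alpha}\log\sum_x\cP(x)^\alpha ,
\end{equation}
and $H_1=H$ is the Shannon entropy. (Symbols of probability zero are discarded. The base of $\log$ is $b$, and $\ln$ is the natural logarithm.) Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} showed that over infinite alphabets the point $\alpha=1$ is delicate, and introduced the critical exponent $\alpha_c(\cP)=\inf\{\alpha\geq0:H_\alpha(\cP)<\infty\}$. If $\alpha_c(\cP)<1$, the information $-\log\cP(x)$ has an exponential moment, and
\begin{equation}\label{eq_expansion}
 H_\alpha(\cP)=H(\cP)-\tfrac12(\ln b)\,\sigma^2(\cP)\,(\alpha-1)+O\big((\alpha-1)^2\big).
\end{equation}
Here $\sigma^2(\cP)$ is the variance of the information. The further Taylor coefficients are multiples of its higher cumulants. We ask which of these coefficients belong to the source itself, in the sense that recoding cannot change them.

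Let $\cP^\Z$ denote the i.i.d.\ source with marginal $\cP$. A \emph{code} is a measure-preserving map $\varphi:\cP^\Z\to\cQ^\Z$ that commutes with the shift, and an \emph{isomorphism} is a code that is invertible almost everywhere. The \emph{coding radius} $R_\varphi(x)$ is the least $r$ such that $x_{-r},\ldots,x_r$ determine $\varphi(x)_0$ almost surely. The code is \emph{finitary} if $R_\varphi$ is almost surely finite. The answer to our question depends on how heavy the tail of $R_\varphi$ is allowed to be.

Over finite alphabets the following is known. After an example of Meshalkin \cite{mesh}, Keane and Smorodinsky \cite{ks} proved that any two i.i.d.\ sources of equal entropy are finitarily isomorphic. Parry \cite{parry} showed that $\sigma^2$ is preserved if the radii of $\varphi$ and $\varphi^{-1}$ have finite mean, and Schmidt \cite{schmidt} showed that all R\'enyi entropies are then preserved. Harvey and Peres \cite{hp} proved that, at equal entropy, a finite moment of order $1/2$ already preserves $\sigma^2$. Gabor \cite{gabor} extended this to $\Z^d$, and showed that at equal entropy a code with exponential tails exists only between relabelings of the same source.

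The range between $1/2$ and $1$ has been much less clear. For each $\theta<1$, Harvey and Peres found a pair of distinct sources joined by an isomorphism with finite moments of order $\theta$. Their pairs depend on $\theta$, and share more and more cumulants as $\theta\to1$. They asked whether this is unavoidable: if $H(\cP)=H(\cQ)$ and $\E R_\varphi^{1-1/k}<\infty$, must the $k$-th moments of the information agree? A positive answer would make the coefficients in \eqref{eq_expansion} invariant one after another, at $\theta=\frac12,\frac23,\frac34,\ldots$.

We show that there is no such hierarchy. Fix an integer $b\geq2$. Call a distribution \emph{$b$-adic} if its masses are powers of $1/b$, and \emph{aperiodic} if moreover the ratios of its masses generate the group $b^\Z$. For aperiodic $b$-adic distributions with $\alpha_c<1$, Theorem~\ref{th_main} states that equality of $H$ and $\sigma^2$ yields a single isomorphism whose radii in both directions have all moments of order below $1$. In this class, then, no new invariant appears between $1/2$ and $1$. We do not settle the corresponding problem for arbitrary masses.

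As in \cite{hp}, we pair off words of equal probability and pass the unpaired remainder to a larger scale, keeping track of it by generating functions. The new point is that a remainder whose information ranges over a long interval need not leave many symbols undecided. We store it as a position along symmetric chains of binary words \cite{gk}, and arrange that each chain is moved by only a bounded number of steps. The markers we use come from \cite{ks}, and the matching by parentheses from \cite{mesh}.

Below, $C$ and $c$ denote positive constants whose values may change from line to line.

\section{Moments of the coding radius}
We begin with the two necessary conditions. Over finite alphabets they are due to Harvey and Peres \cite{hp} and to Schmidt \cite{schmidt}. We give short proofs that cover countable alphabets.

\begin{proposition}\label{prop_var}
Let $\alpha_c(\cP),\alpha_c(\cQ)<1$ and $H(\cP)=H(\cQ)$. If a code $\varphi:\cP^\Z\to\cQ^\Z$ has $\E R_\varphi^\theta<\infty$ for some $\theta>1/2$, then $\sigma^2(\cP)=\sigma^2(\cQ)$.
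\end{proposition}
\begin{proof}
Let $y=\varphi(x)$, and let $I_n$ and $J_n$ be the informations of the words $x_1^n$ and $y_1^n$. Then $J_n-I_n\leq-\log\Pr(y_1^n\mid x_1^n)$, so that
\[
 \E(J_n-I_n)^+\leq H(y_1^n\mid x_1^n)\leq2\sum_{r=0}^nH(y_0\mid x_{-r}^r)
 \leq2\sum_{r=0}^n\E\big[-\log\cQ(y_0);\,R_\varphi>r\big].
\]
Since $\log\cQ(y_0)$ has all moments, H\"older's inequality shows that the last sum is $o(\sqrt n)$. Also $\E J_n=\E I_n$, and hence $\E|J_n-I_n|=o(\sqrt n)$. The claim follows from the central limit theorem.
\end{proof}

\begin{proposition}\label{prop_mean}
Let $\cP$ and $\cQ$ have finite entropy. If an isomorphism $\varphi:\cP^\Z\to\cQ^\Z$ and its inverse have coding radii of finite mean, then $\cQ$ is a relabeling of $\cP$.
\end{proposition}
\begin{proof}
Choose $M$ with $\sum_{k>M}\Pr(R_\varphi\geq k)\leq1/4$. Let $A$ be the event that no site outside $[1-M,n+M]$ has a coding window meeting $[1,n]$. It has probability at least $1/2$ and does not depend on $x_1^n$.

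For $x\in A$ let $x^v$ be $x$ with $x_1^n$ replaced by the word $v$, and let $y(v)$ be the restriction of $\varphi(x^v)$ to $[1-M,n+M]$. The rest of $\varphi(x^v)$ does not depend on $v$, so $v\mapsto y(v)$ is injective for almost every $x\in A$. The substitution $x^v\mapsto x^{v'}$ multiplies measure by $\cP(v')/\cP(v)$. Its conjugate under $\varphi$ is piecewise a substitution of words, and multiplies measure by $\cQ(y(v'))/\cQ(y(v))$. These factors agree almost everywhere, so $\cQ(y(v))=\gamma\,\cP(v)$ with $\gamma$ independent of $v$.

Isomorphic sources have equal entropy. Taking $v=x_1^n$ and using the law of large numbers, we can therefore choose $x\in A$ with $\log\gamma=o(n)$. Summing $\alpha$-th powers over $v$ gives
\[
 \gamma^\alpha\Big(\sum_x\cP(x)^\alpha\Big)^n\leq\Big(\sum_y\cQ(y)^\alpha\Big)^{n+2M}.
\]
Thus $\sum\cP(x)^\alpha\leq\sum\cQ(y)^\alpha$ for all $\alpha>1$, and equality holds by symmetry. Letting $\alpha\to\infty$ identifies the masses one by one.
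\end{proof}

Call an isomorphism \emph{fast} if its coding radius and that of its inverse have finite moments of all orders below $1$. Equivalently, both radii satisfy $\Pr(R>n)\leq n^{-1+o(1)}$.

\begin{lemma}\label{lem_comp}
A composition of fast isomorphisms between i.i.d.\ sources is fast.
\end{lemma}
\begin{proof}
Consider $\psi\circ\varphi$ and fix $p\geq2$. Let $N_n$ count the sites of $[1,n]$ whose $\psi$-window is not contained in $[1,n]$. This is a function of the input of $\psi$ on $[1,n]$, and $\E N_n=O(n^{1/p})$. The variable $N_{kn}$ is at most a sum of $k$ independent copies of $N_n$, so Rosenthal's inequality \cite{ros} gives
\[
 \|N_{kn}\|_p\leq C_p\big(k\,\E N_n+k^{1/p}\|N_n\|_p\big).
\]
Fix $k\geq2$ with $C_p\leq k^{1/p}$. By induction, $\|N_n\|_p=O(n^{2/p})$ when $n$ is a power of $k$.

Let $N$ count the sites of $[-n,n]$ whose $\psi$-window contains $0$. Then $\|N\|_p\leq1+2\|N_n\|_p$. By stationarity and H\"older's inequality,
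\[
 \Pr(R_{\psi\circ\varphi}>2n)\leq\Pr(R_\psi>n)+\E[N;\,R_\varphi>n]\leq n^{-1+3/p+o(1)}
\]
for these $n$, and by monotonicity the final bound holds for all $n$. Since $p$ is arbitrary and the inverse is treated in the same way, the lemma follows.
\end{proof}

\section{Particles and reactions}
A \emph{stock} is a countable set of \emph{atoms}, each with a \emph{level} $\ell\in\{0,1,\ldots\}$ and \emph{weight} $b^{-\ell}$. A random atom is drawn with probability proportional to its weight. The \emph{series} of the stock is $X(z)=\sum(z/b)^\ell$, summed over the atoms. Series multiply when stocks are combined independently.

We write $X[\ell]$ for the coefficient of $z^\ell$. Norms, and positive and negative parts, of series are taken coefficientwise. Put $U_k(z)=1+z+\cdots+z^{k-1}$.

A $b$-adic distribution is a stock with series $Z_\cP(z)=\sum_x\cP(x)^\alpha$, where $z=b^{1-\alpha}$. Equality of $H$ and $\sigma^2$ for $\cP$ and $\cQ$ means that $Z_\cP-Z_\cQ$ has a zero of order at least three at $z=1$. Accordingly, a \emph{free particle} is a pair of stocks, its two \emph{sides}, whose series converge in a disc of radius greater than $1$ and satisfy
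\begin{equation}\label{eq_particle}
 X-Y=(1-z)^3B
\end{equation}
with $B$ analytic in that disc. It has \emph{size} at most $S$, where $S\geq1$, if $X(e^{1/S})$ and $Y(e^{1/S})$ are at most $3X(1)$.

A \emph{bound particle} of \emph{step} $L$ and \emph{length} $m$ is a pair of finite stocks divided into \emph{cells} of equal weight. Each cell has a \emph{position} $t\in\{0,\ldots,m-1\}$ and consists of $b^{Lt}$ equiprobable atoms, indexed by strings of $Lt$ base-$b$ digits. For a bound particle, $X[t]$ and $Y[t]$ denote the numbers of cells at position $t$ on the two sides. We require \eqref{eq_particle} with $B$ a polynomial, which then has integer coefficients and degree at most $m-4$. The particle has \emph{slack} $s$ if, for some integer $a\geq1$,
\begin{equation}\label{eq_slack}
 \|(1-z)^2B\|_\infty\leq a,\qquad X[t],\,Y[t]\geq sa\quad(0\leq t<m).
\end{equation}

Particles will be combined with three kinds of independent supplies.
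\begin{itemize}
\item A \emph{neutral bit} is a fair bit. Its series is $2$.
\item A \emph{dial} of size $k$ is a uniform position $t\in\{0,\ldots,k-1\}$ together with $t$ uniform digits. Its series is $U_k$.
\item A \emph{charged bit} is a dial of size $2$, that is, a fair bit which carries one digit when it equals $1$.
\end{itemize}
A \emph{reaction} combines both sides of a particle with the same supplies and partitions the two resulting stocks. The two partitions are indexed by the same set of \emph{outcomes}, and each outcome has the same probability on both sides. The parts belonging to an outcome either form a new particle, or are two single atoms, in which case the particle \emph{dies}. A variable is \emph{recorded} if the outcome determines it and gives it the same value on both sides.

\begin{lemma}[Binding]\label{lem_bind}
Let $L$ be a sufficiently large integer and let $s\leq L$ be a positive integer. A free particle of size at most $\sqrt L$ has a reaction with three dials of size $L$ and $L^4$ charged bits in which, apart from at most one exceptional outcome, it dies or becomes a bound particle of step $L$, length $4$ and slack $s$. The exceptional outcome has probability $\pi\leq e^{-\sqrt L/2}$ and gives a free particle of size at most $2L^4\ln(9/\pi)$.
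\end{lemma}
\begin{proof}
Put $\mu=X(1)$, $E=X-Y$, $n=L^4$ and $V=(1+z)^n$. The combined stocks have series $XU_L^3V$ and $YU_L^3V$, whose difference is $(1-z^L)^3BV$. Since the moments of $E$ of orders $0,1,2$ vanish,
\[
 B[\ell]=\sum_{i\leq\ell}\binom{\ell-i+2}2E[i]=-\frac12\sum_{i>\ell}(i-\ell-1)(i-\ell-2)E[i].
\]
The first expression shows that $b^\ell B[\ell]$ is an integer. The second, with $\sum_i|E[i]|e^{i/\sqrt L}\leq6\mu$, gives
\begin{equation}\label{eq_Btail}
 \sum_{\ell\geq T}|B[\ell]|\leq\sum_{i>T}i^3|E[i]|\leq C\mu L^{3/2}e^{-T/(2\sqrt L)}\qquad(T\geq0).
\end{equation}

Let $W$ be the product of $B$ restricted to degrees below $L$ and $V$ restricted to degrees within $L^3$ of $n/2$. For each $\ell$ such that the integer $w=b^\ell W[\ell]$ is nonzero, set aside a bound particle as follows. Its cells have weight $b^{-\ell}$, and those at position $t\in\{0,1,2,3\}$ consist of atoms of level $\ell+Lt$. The numbers of cells on the two sides are the coefficients of
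\[
 2s|w|\,U_4+\big(w(1-z)^3\big)^{\pm}.
\]
This particle has slack $s$, with $a=2|w|$.

There are enough atoms for this. Within $2L^3$ of $n/2$ we have $V[\ell+1]/V[\ell]=1+O(1/L)$, so there $V$ changes by a bounded factor over distances $O(L)$. The weight needed at a level $\ell$ in this range is thus at most $Cs\|B\|_1V[\ell]\leq C\mu L^{5/2}V[\ell]$, and none is needed elsewhere. At least half of the weight of $X$, and of $Y$, lies at levels up to $L$. So the weight available is at least $c\mu L^3V[\ell]$.

The remaining stocks differ by $(1-z^L)^3(BV-W)$. Pair off their atoms of equal level as far as possible. What is left, if anything, is a free particle. By \eqref{eq_Btail} and Hoeffding's inequality its probability is
\[
 \pi\leq\frac{8\|BV-W\|_1}{\mu L^32^n}\leq CL^{-3/2}\big(e^{-\sqrt L/2}+e^{-2L^2}\big)\leq e^{-\sqrt L/2}.
\]
On either combined stock the mean of $e^{\ell/(2n)}$ is at most $3e<9$. On the part that is left it is at most $9/\pi$, and Jensen's inequality gives the bound on the size.
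\end{proof}

Binding may alter its supplies arbitrarily. The much larger supplies that we use next must hardly be altered at all, and we organize them as follows. A \emph{register} of step $L$ and length $M$ is a sequence of $M$ position vectors of a family of dials, each obtained from the preceding one by raising $L$ different dials by one. Conditionally on the position vector lying in a given register, its index $u\in\{0,\ldots,M-1\}$ is uniform. Once the register and the digits already present at index $0$ are recorded, $Lu$ uniform digits remain.

\begin{lemma}\label{lem_reg}
If $2M\sqrt{2L(1+\ln k)}\leq k$, then at least half of the position vectors of $2L$ dials of size $k$ can be covered by disjoint registers of step $L$ and length $M$.
\end{lemma}
\begin{proof}
Consider first two dials, and let $n_d$ be the number of position vectors with sum $d$. From $(i,d-i)$ with $d<k-1$, raise the first coordinate with probability $(i+1)/(d+2)$, and the second otherwise. This carries the uniform distribution on sum $d$ to that on sum $d+1$. Reflecting the square and reversing these couplings does the same for $k-1\leq d<2k-2$. Send the top corner to an extra point.

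Let $f$ be the uniform distribution on the square and $g$ its image under this kernel. With $n_{-1}=n_{2k-1}=0$,
\[
 \sum\big(\sqrt f-\sqrt g\big)^2=\frac1{k^2}\sum_{d=0}^{2k-1}\big(\sqrt{n_d}-\sqrt{n_{d-1}}\big)^2\leq\frac{2(1+\ln k)}{k^2}.
\]
The left-hand side is subadditive under products, and its square root bounds half the $\ell^1$ distance. Hence $\sum\min(f^{\otimes L},g^{\otimes L})\geq1-\delta$, where $\delta=\sqrt{2L(1+\ln k)}/k$.

Let $\kappa$ be the product kernel on $L$ pairs of dials. Give the pair of position vectors $(v,v')$ the weight $\kappa(v,v')\min\{1,f^{\otimes L}(v')/g^{\otimes L}(v')\}$. This is a fractional bipartite matching of total weight at least $(1-\delta)k^{2L}$, so there is an integral matching of at least that size on the same edges. Every edge increases the sum of the positions. The matching therefore divides the position vectors into at most $\delta k^{2L}$ paths. Cutting these into pieces of length $M$ loses at most $M\delta k^{2L}\leq k^{2L}/2$ vectors.
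\end{proof}

Combine a bound particle of step $L$ with a uniform position $u$ carrying $Lu$ digits. We get equiprobable cells indexed by the points $(t,u)$ of a rectangle, which we count by polynomials with monomials $z^tw^u$. Suppose that, after some cells have been set aside, the counts $X^\circ,Y^\circ$ satisfy
\begin{equation}\label{eq_flow}
 X^\circ-Y^\circ=(w-z)G,\qquad X^\circ[t,u]\geq2\|G\|_\infty\ \text{ on the rectangle},
\end{equation}
where $G$ has integer coefficients and $zG,wG$ are supported in the rectangle. Then
\[
 X^\circ-(wG^++zG^-)=Y^\circ-(zG^++wG^-)\geq0 .
\]
In particular $Y^\circ\geq0$, so the second side also had enough cells. All the remaining cells can be paired, either at the same point or across a diagonal $(t,u+1)\leftrightarrow(t+1,u)$. In the first case we pair atoms with equal digits. In the second we move the last $L$ digits of one position to the other and keep the rest. We call such a death \emph{gentle}: each position changes by at most one, and the digits common to both sides are unchanged.

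The next lemma is the heart of the construction. It is a discrete integration by parts, which moves the factor $(1-z)^3$ onto a longer register.

\begin{lemma}[Trial]\label{lem_trial}
There is an absolute integer constant $K$ with the following property. Let $q$ and $m'\geq16$ be powers of two, and let $s>K$ and $s'\geq1$ be integers with $s'm^2\leq m'^2$. A bound particle of step $L$, length $m$ and slack $s$ has a reaction with a register of step $L$ and length $M=qm'$, and $2\log_2M$ neutral bits, whose outcomes are of three kinds.
\begin{enumerate}
\item The particle dies gently.
\item It \emph{stays}. The register is recorded, and the particle keeps its position and digits and has slack $s-K$. This has probability at most $1/2$.
\item It \emph{advances}. Its position and digits are recorded, and it becomes a bound particle of step $qL$, length $m'$ and slack $s'$, whose position is $u/q$ and whose digits are those of the register. This has probability at most $K(s'/s)q^{-3}(m/m')^2$.
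\end{enumerate}
\end{lemma}
\begin{proof}
The neutral bits multiply $X,Y,B$ and $a$ by $M^2$. We keep the same letters for the new quantities. All counts below are then integers. Let
\[
 \chi_M=(16/M)^2\,U_{3M/4}\,U_{M/16}^2 .
\]
This polynomial has degree at most $M-4$. Its coefficients lie in $[0,1]$, at least $M/2$ of them equal $1$, and their first and second differences are $O(M^{-1})$ and $O(M^{-2})$. Moreover,
\begin{equation}\label{eq_scale}
 (1-w)^3\chi_M(w)=\Big(\frac{16}M\Big)^2(1-w^{3M/4})(1-w^{M/16})^2=q^{-2}(1-w^q)^3\chi_{m'}(w^q).
\end{equation}
Put $E=X-Y$. Factoring $(1-z)^3-(1-w)^3$ gives
\begin{equation}\label{eq_parts}
 E(z)U_M(w)=E(z)\big(U_M-\chi_M\big)(w)+B(z)(1-w)^3\chi_M(w)+(w-z)G,
\end{equation}
where
\[
 G=\big((1-z)^2+(1-z)(1-w)+(1-w)^2\big)B(z)\chi_M(w).
\]
By \eqref{eq_slack} we have $\|E\|_\infty\leq2a$, $\|(1-z)B\|_\infty\leq ma$ and $\|B\|_\infty\leq m^2a$. Since $m\leq M$, it follows that $\|G\|_\infty\leq Ca$.

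The first term of \eqref{eq_parts} gives the particles that stay. For each $u$ with $\chi_M[u]<1$, set aside
\[
 (s-K)a+\big((1-\chi_M[u])E[t]\big)^\pm
\]
cells at each point $(t,u)$ on the two sides, and record $u$ and its digits. The resulting particle has slack $s-K$. At most half of the values of $u$ are involved.

The second term gives the particles that advance. For each $t$ with $B[t]\neq0$, put $B_t=q^{-2}B[t]\chi_{m'}$ and $a_t=\|(1-z)^2B_t\|_\infty\leq Ca(m/M)^2$. Set aside
\[
 s'a_t+\big((1-z)^3B_t\big)^\pm[v]
\]
cells at each point $(t,qv)$, $0\leq v<m'$, and record $t$ and its digits. By \eqref{eq_scale} this accounts for the second term exactly. It uses at most $Cs'a(m/M)^2\leq Ca$ cells at each of at most $mm'$ points. There are at least $samM$ cells in all, which gives the stated probability.

At least $(K-C)a$ cells remain at every point on the first side, where $C$ does not depend on $K$ or $q$. For large $K$, \eqref{eq_flow} holds, and the remaining cells give gentle deaths.
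\end{proof}

Each trial costs slack, so a particle that stays too often must be turned back into a free one.

\begin{lemma}[Release]\label{lem_release}
A bound particle of step $L$, length $m$ and slack $10$ has a reaction with one dial of size divisible by $Lm$ in which it either dies gently, or has its position and digits recorded and becomes a free particle of size at most $Lm$.
\end{lemma}
\begin{proof}
Divide the positions of the dial into progressions of difference $L$ and length $m$. Record the progression and the digits present at its first term, and let $u$ be the index within it. With $E=X-Y$, antisymmetry gives
\[
 E(z)U_m(w)=U_m(z)E(w)+(w-z)G,
\]
where $G$ has degree at most $m-2$ in each variable. Up to sign, the coefficients of $G$ are partial sums of $E[t]-E[u]$ along lines $t+u=\mathrm{const}$. A sum of consecutive coefficients of $E$ is a difference of two coefficients of $(1-z)^2B$, so $\|G\|_\infty\leq4a$.

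For each $t$, set aside $E^\pm[u]\leq2a$ cells at each point $(t,u)$, and record $t$ and its digits. These cells, if there are any, form a free particle with series $E^\pm(z^L)$. Its levels are below $Lm$, so its size is at most $Lm$. At least $8a$ cells remain at every point, and \eqref{eq_flow} applies.
\end{proof}

\section{Sources that differ at rare sites}
We now consider two i.i.d.\ sources $\omega$ and $\omega'$ of the following form. Each site carries a discrete \emph{tag}, with the same distribution in both sources, and independently a charged bit and a neutral bit. The tag determines a \emph{label} $\lambda$ with $\Pr(\lambda=i)=2^{-i}$ for $i\geq1$. Some tags also specify a free particle and a bound $S$ on its size. At such a site $\omega$ carries in addition a random atom of the first side of the particle, and $\omega'$ a random atom of the second side, independently of the two bits.

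\begin{proposition}\label{prop_rare}
There is an absolute constant $\varepsilon_0>0$ such that, if
\begin{equation}\label{eq_rare}
 \E\big[\exp(\ln^3S);\ \text{a particle is present}\big]\leq\varepsilon_0,
\end{equation}
then there is a fast isomorphism from $\omega$ to $\omega'$ which preserves the tags.
\end{proposition}
\begin{proof}
Put $C_0=24K$ and fix a power of two $q\geq256C_0$. The construction runs in stages $j\geq j_0$, where $j_0$ is a sufficiently large absolute constant. Set
\begin{gather*}
 L_j=q^j,\qquad m_j=2^{j^2},\qquad k_j=\big\lceil j^2qm_{j+1}\sqrt{L_j}\,\big\rceil,\\
 p_j=C_0^jq^{-3j}m_j^{-2},\qquad T_j=j^{10j},\qquad D_j=\lfloor T_j/(100p_j)\rfloor .
\end{gather*}
The number $p_j$ will bound the density of the particles treated at stage $j$, and $D_j$ is the distance over which they collect supplies. Lemma~\ref{lem_reg} applies with $k=k_j$, $L=L_j$ and $M=qm_{j+1}$.

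\emph{Step 1: supplies.} Reserve three labels for each stage $j$.
\begin{itemize}
\item The \emph{chain sites} have label $3j$, and so density $8^{-j}$.
\item The \emph{cuts} have a label congruent to $1$ modulo $3$, whose probability $\mu_j$ satisfies $4k_j^2\leq8^{-j}/\mu_j\leq32k_j^2$.
\item The \emph{loose sites} have a label congruent to $2$ modulo $3$, whose probability lies between $L_j^6p_j$ and $8L_j^6p_j$.
\end{itemize}
For large $j_0$ all these labels are distinct.

The charged bits at the chain sites between two consecutive cuts form a binary word. Following \cite{gk}, read $0$ as an opening and $1$ as a closing parenthesis. The unmatched letters read $1^d0^e$. Varying $d$, with the matched letters fixed, gives a chain of $d+e+1$ words, and these chains partition the words of a given length. Cut each chain into pieces of $k$ consecutive words and a shorter remainder. Suppose that the word lies in a full piece, and record this piece and the digits of the letters that are constant along it. What remains is a dial of size $k$.

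A word of length at least $2k^2$ yields a dial with probability at least $1/24$. Indeed, $d-e$ is the number of ones minus the number of zeros, so $|d-e|\geq k$ with probability at least $1/12$ by the Paley--Zygmund inequality. Full pieces cover at least half of any chain with $k$ or more words.

Apply this with $k=k_j$ whenever two consecutive cuts are at most $3/\mu_j$ apart. We call the results \emph{long dials}, and place each at its left cut. Disjoint intervals of length $3/\mu_j$ contain a long dial independently, each with probability at least $c$. Since $q\geq256C_0$,
\begin{equation}\label{eq_supply}
 \mu_j/p_j\geq c\,j^{-4}q^{2j}(128C_0)^{-j}\geq c\,j^{-4}2^jL_j .
\end{equation}

\emph{Step 2: one stage.} A particle always remains at its original site, and while it lives it is \emph{due} at some stage. Initially it is due at the first $j\geq j_0$ with $S\leq\sqrt{L_j}$. A particle due at stage $j$ will be of one of three types:
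\begin{itemize}
\item[(a)] bound, with slack $10$ and with step and length powers of two whose product is at most $\sqrt{L_j}$;
\item[(b)] free, of size at most $\sqrt{L_j}$;
\item[(c)] bound, of step $L_j$, length $4$ or $m_j$, and slack $j^{11}$.
\end{itemize}

Each due particle requests $2L_jj^{10}$ long dials and $L_j^5$ loose sites. For each of the two kinds of supply, regard the requests as opening parentheses and the supplies as closing ones, with supplies first at a common site. The particle is \emph{served} if the following three conditions hold:
\begin{itemize}
\item at most $T_j$ due particles lie within distance $D_j$ of it;
\item all its requests are matched within distance $D_j$;
\item its first $L_j$ groups of $2L_j^2$ loose sites yield, as in Step 1, at least four dials of size $L_j$.
\end{itemize}
Its other loose sites provide all the charged and neutral bits needed below.

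A served particle of type (a) is released by Lemma~\ref{lem_release}, and if it survives it has type (b). A served particle of type (b) is bound by Lemma~\ref{lem_bind}, and if it survives it has type (c), unless the outcome is exceptional. A served particle of type (c) makes up to $j^{10}$ attempts. In each it takes $2L_j$ new long dials. If these lie in one of the registers of Lemma~\ref{lem_reg}, it undergoes a trial with $m'=m_{j+1}$ and $s'=(j+1)^{11}$. Otherwise the dials are recorded. The attempts stop when the particle dies or advances. All unused supplies of stage $j$ are then recorded.

The survivors are scheduled as follows.
\begin{itemize}
\item A particle that advances is due at stage $j+1$.
\item A particle that is not served, or uses up its attempts, is due at stage $j^3$.
\item After an exceptional binding, a particle is due at the first stage $j'\geq j^3$ with $2L_j^4\ln(9/\pi)\leq\sqrt{L_{j'}}$.
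\end{itemize}
During the attempts the slack is at least $j^{11}-Kj^{10}\geq j^{11}/2$, and $L_jm_j\leq\sqrt{L_{j^3}}$. So every survivor has one of the three types when it is next due.

Each attempt ends in death or advance with probability at least $1/4$. The expected number of attempts is thus at most $4$, and all are used up with probability at most $(3/4)^{j^{10}}$. Since $s'/s\leq3$, a served particle advances with probability at most
\begin{equation}\label{eq_advance}
 12Kq^{-3}(m_j/m_{j+1})^2=p_{j+1}/(2p_j).
\end{equation}

The \emph{record} after stage $j$ consists of the tags, the bits that are not supplies of any stage, and all outcomes and recorded variables so far. Run the construction on both $\omega$ and $\omega'$. Supplies are assigned on the basis of recorded data only, and each outcome has the same probability on both sides. By induction, the two records have the same distribution. Given the record, the atoms of the living particles and the supplies of later stages are independent, with their prescribed distributions. Finally, the record at a site after stage $j$ is determined by the source within distance $\rho_j=C\sum_{i\leq j}D_i=O(D_j)$.

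\emph{Step 3: the density of due particles.} Let $u_j$ be the probability that site $0$ has a particle due at stage $j$, and $f_j$ the probability that it has one which is not served. We prove by induction that
\begin{equation}\label{eq_density}
 u_j\leq p_j,\qquad f_j\leq e^{-j^9}.
\end{equation}
Assume this for the earlier stages, and take $\varepsilon_0=p_{j_0}/4$. There are four contributions to $u_j$.
\begin{itemize}
\item Particles that advanced at stage $j-1$ contribute at most $p_j/2$, by \eqref{eq_advance}.
\item Initial particles contribute at most $p_j/4$, by \eqref{eq_rare}. This is clear for $j=j_0$, and for $j>j_0$ such a particle has $S>\sqrt{L_{j-1}}$, so that $\exp(\ln^3S)\geq1/p_j$.
\item If $j=i^3$, particles unserved or out of attempts at stage $i$ contribute at most $e^{-i^9}+(3/4)^{i^{10}}\leq p_j/8$, since $\ln(1/p_j)=O(i^6)$.
\item Suppose that an exceptional binding of probability $\pi$ at stage $i$ leads to stage $j$. Then $j\leq i^3+C\ln\ln(9/\pi)$, while $\ln(1/\pi)\geq\sqrt{L_i}/2$. Hence $\ln(1/p_j)\leq Cj^2\leq\ln(1/\pi)$. These particles contribute at most $p_j\sum_{j_0\leq i<j}u_i\leq p_j/8$.
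\end{itemize}
Thus $u_j\leq p_j$.

To bound $f_j$ we use a form of Chernoff's inequality. Suppose that a random subset of $\Z$ has dependence range $r$, and has at most $h$ points in any $r$ consecutive sites. Then the number $N$ of its points in an interval satisfies $\Pr(N\geq t)\leq2\cdot2^{-t/(2h)}$ for $t\geq12\,\E N$. (Treat the even and the odd blocks of length $r$ separately.)

The particles that advanced at stage $j-1$ form such a set with $r=O(D_{j-1})$. They were served, so we may take $h=O(T_{j-1})$. All other particles due at stage $j$ were scheduled initially or at a stage $i\leq j^{1/3}$. For them we may take $h=r=2^{O(j^{2/3})}\leq T_{j-1}$. Now $(2D_j+1)p_j\leq T_j/24$ and $T_j/T_{j-1}\geq j^{10}$. Hence $[-D_j,D_j]$ contains more than $T_j$ due particles with probability at most $Ce^{-cj^{10}}$.

If it contains at most $T_j$, the requests at $0$ are matched as soon as $(0,D_j]$ contains $2L_jj^{10}T_j$ long dials and $L_j^5T_j$ loose sites. By \eqref{eq_supply} and Chernoff's inequality, this fails with probability at most $Ce^{-cT_j}$. The third condition for service fails with probability at most $Ce^{-cL_j}$. This proves \eqref{eq_density}.

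\emph{Step 4: the isomorphism.} Site $0$ has a living particle after stage $j$ with probability at most $\sum_{i>j}p_i\leq2^{-2j^2}$. So almost surely every particle dies. The outcomes of a dead particle determine, on each side, its initial atom and all the supplies it used. The complete record therefore determines the source, for $\omega$ as well as for $\omega'$. Since the two records have the same distribution, identifying them defines an isomorphism which preserves the tags.

A long dial is either recorded, or belongs to a register involved in a gentle death. One step of an advanced particle is $q$ steps of its register, and each of these moves a dial by at most one. Consequently, \emph{the positions of any long dial in $\omega$ and in $\omega'$ differ by at most $q$, and the digits common to the two positions agree.} Only the last $q$ unmatched ones and the first $q$ unmatched zeros of its word can therefore change. Call these letters of a word \emph{exposed}.

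\emph{Step 5: the radius.} A letter that is exposed in a word is also exposed in every contiguous subword containing it. Indeed, extending a subword can match only its leftmost unmatched ones and its rightmost unmatched zeros. Hence a chain site is known to be unchanged as soon as it is not exposed in the part of its word that lies within distance $r$.

The cuts of stage $i$ divide an interval of length $r$ into at most $1+r\mu_i$ parts on average, and each part has at most $2q$ exposed letters. By stationarity, site $0$ is a chain site of stage $i$, exposed within distance $r$, with probability at most
\begin{equation}\label{eq_exposed}
 \min\big\{8^{-i},\ 2q(r^{-1}+\mu_i)\big\}.
\end{equation}

Take $r=C\rho_j$, so that $2^{2j^2}\leq r\leq2^{2j^2+O(j\ln j)}$. The source on $[-r,r]$ determines the output at $0$ unless one of the following occurs.
\begin{itemize}
\item Site $0$ belongs to a particle that is alive after stage $j$, as its own site, as one of its loose sites, or as an exposed letter of one of its long dials. A particle has at most $2^{O(j)}$ such sites, so by stationarity this has probability at most $2^{-2j^2+O(j)}$.
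\item Site $0$ is a loose site of a later stage. This has probability at most $\sum_{i>j}8L_i^6p_i\leq2^{-2j^2+O(j)}$.
\item Site $0$ is a chain site of a later stage, exposed within distance $r$. By \eqref{eq_exposed} this has probability at most $Cr^{-1}\ln r+2q\sum_{i>j}\mu_i\leq2^{-2j^2+O(j)}$.
\end{itemize}
It follows that $\Pr(R>n)\leq n^{-1+o(1)}$. The same argument applies to the inverse.
\end{proof}

\section{The limiting case $\theta\to1$}
We can now prove the main result.

\begin{theorem}\label{th_main}
Let $b\geq2$ be an integer. Let $\cP$ and $\cQ$ be aperiodic $b$-adic distributions over finite or countably infinite alphabets, with $\alpha_c(\cP)<1$ and $\alpha_c(\cQ)<1$. The following are equivalent.
\begin{enumerate}
\item $H_\alpha(\cP)-H_\alpha(\cQ)=o(\alpha-1)$ as $\alpha\to1$.
\item Some isomorphism $\varphi:\cP^\Z\to\cQ^\Z$ has $\E R_\varphi^\theta<\infty$ for some $\theta>1/2$.
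\item Some isomorphism $\varphi:\cP^\Z\to\cQ^\Z$ has $\E R_\varphi^\theta<\infty$ and $\E R_{\varphi^{-1}}^\theta<\infty$ for all $\theta\in(0,1)$.
\end{enumerate}
The value $\theta=1$ can be included in \textup{(3)} if and only if $\cQ$ is a relabeling of $\cP$.
\end{theorem}
\begin{proof}
Clearly (3) implies (2). Isomorphisms preserve entropy, so (2) implies (1) by Proposition~\ref{prop_var} and \eqref{eq_expansion}. The last assertion is Proposition~\ref{prop_mean}.

Assume (1), so that $Z_\cP-Z_\cQ$ has a zero of order at least three at $z=1$. Let $H$ be the common entropy. We shall join the two sources by finitely many applications of Proposition~\ref{prop_rare}. Constants may now depend on $\cP$ and $\cQ$, but not on the large integer $N$.

\emph{Markers.} Fix two different letters $a,a'$ of $\cP$, and choose $k=O(\ln N)$ with $\cP(a)^k\leq N^{-2}$. Consider the words $a^ka'va'$ of length $N$ in which $v$ does not contain $a^k$. Two occurrences of such words cannot overlap.

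Put $\ell=\lfloor NH\rfloor$. The information of a letter is integer-valued with span one, by aperiodicity. By the local limit theorem \cite{feller}, the information of an unrestricted random $v$ takes any given integer value within $O(\ln N)$ of its mean with probability at least $c/\sqrt N$. The probability that $v$ contains $a^k$ is at most $1/N$. Hence our words of information $\ell$ have total probability at least $N^{-C}$, and so do those of information $\ell+1$. The same holds for $\cQ$.

For each source we can therefore select, as \emph{markers}, $2^s$ words of information $\ell$ and $b\,2^s$ words of information $\ell+1$. The integer $s$ is the same for both, and satisfies $2^sb^{-\ell}\geq N^{-C}$, so that $s\geq cN$. A random marker amounts to one charged bit and $s$ neutral bits. The two sets of markers have the same series $A(z)=2^s(z/b)^\ell(1+z)$.

\emph{Fillers.} Call a word containing no marker a \emph{filler}, and let $F_{\cP,g}(z)$ be the series of the fillers of length $g$. Every word splits uniquely into alternating fillers and markers, and every such concatenation splits into the parts it was made of. This gives
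\begin{equation}\label{eq_filler}
 \sum_{g\geq0}F_{\cP,g}(z)\,y^g=\frac1{1-yZ_\cP(z)+y^NA(z)}.
\end{equation}
So $F_{\cP,g}$ and $F_{\cQ,g}$ are the same polynomial evaluated at $(Z_\cP,A)$ and at $(Z_\cQ,A)$. Their difference thus has a zero of order at least three at $z=1$.

Seen from a marker, either source is an i.i.d.\ sequence of pairs, each made of a marker and an independent filler. The filler lengths have the same distribution in both sources, and are at least $gN$ with probability at most $(1-N^{-C})^g$.

\emph{Blocks.} Start a new \emph{block} at each marker whose first neutral bit is $1$. The blocks are i.i.d., and the number $\lambda$ of markers in a block has $\Pr(\lambda=i)=2^{-i}$. The first marker of a block provides a charged bit, a second neutral bit, and a \emph{colour} which is uniform on $\{1,\ldots,2^{s-2}\}$. The \emph{frame} of the block consists of $\lambda$, the colour, the bits and digits of the other markers, and the filler lengths $g_1,\ldots,g_\lambda$. It has the same distribution in both sources. The length $G$ of the block is independent of its colour, and $\E\exp(G/N^C)\leq C$.

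Given the frame, the possible $\cP$-fillers and $\cQ$-fillers of the block form a free particle with series $X=\prod_iF_{\cP,g_i}$ and $Y=\prod_iF_{\cQ,g_i}$. Because the critical exponents are below $1$, both $Z_\cP$ and $Z_\cQ$ are finite at some $z_1>1$. A constant word of letters $a'$ is a filler, so
\[
 X(z_1)/X(1)\leq\big(Z_\cP(z_1)/\cP(a')\big)^G,
\]
and similarly for $Y$. By Jensen's inequality the particle has size at most $CG$.

\emph{One colour at a time.} For $0\leq h\leq2^{s-2}$, let $\omega^h$ be the i.i.d.\ sequence of blocks in which the blocks of colour at most $h$ have $\cQ$-fillers and the others have $\cP$-fillers. The pair $\omega^{h-1},\omega^h$ has the form considered in Section~4. The tag is the frame, together with the fillers if the colour is not $h$, and the particles sit at the blocks of colour $h$. The left-hand side of \eqref{eq_rare} is at most
\[
 2^{2-s}\,\E\exp\big(\ln^3(CG)\big)\leq C\,2^{-cN}\exp(C\ln^3N).
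\]
Fix $N$ so large that this is at most $\varepsilon_0$. Proposition~\ref{prop_rare} and Lemma~\ref{lem_comp} give a fast isomorphism from the blocks of $\cP^\Z$ to the blocks of $\cQ^\Z$ which preserves the frames.

In particular it preserves the lengths of the blocks. Replacing each block by its image therefore defines an isomorphism $\varphi:\cP^\Z\to\cQ^\Z$. Let $\tilde R$ be the radius of the map on blocks, and let $G_i$ be the length of block $i$. The block containing the origin is biased by its length, so
\[
 \Pr\big(R_\varphi>4n\,\E G+N\big)\leq\frac1{\E G}\,\E\Big[G_0;\ \tilde R>n\ \text{ or }\sum_{|i|\leq n}G_i>4n\,\E G\Big].
\]
Since $G$ has an exponential moment, Chernoff's and H\"older's inequalities bound this by $n^{-1+o(1)}$. The same holds for $\varphi^{-1}$, which proves (3).
\end{proof}

\begin{example}\label{ex_hp}
Let $b=2$, and let
\[
 \cP=\Big(\tfrac12,\tfrac14,\tfrac1{16},\underbrace{\tfrac1{64},\ldots,\tfrac1{64}}_{12}\Big),\qquad
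 \cQ=\Big(\tfrac12,\tfrac14,\underbrace{\tfrac1{32},\ldots,\tfrac1{32}}_{6},\underbrace{\tfrac1{128},\ldots,\tfrac1{128}}_{8}\Big).
\]
Both are aperiodic, and $Z_\cP-Z_\cQ=z^4(1-z)^3/16$. By Theorem~\ref{th_main} there is an isomorphism whose radii in both directions have a finite moment of order $1-1/k$ for every $k$. The $k$-th moments of the information differ by
\[
 \tfrac1{16}\big(7^k-3\cdot6^k+3\cdot5^k-4^k\big).
\]
The bracket is a third difference of $x^k$, and so is positive for all $k\geq3$. This one pair therefore answers the question of Harvey and Peres in the negative for every $k\geq3$.
\end{example}

\section{Conclusions}
For aperiodic $b$-adic sources with critical exponent below one, we have determined how much of the function $\alpha\mapsto H_\alpha$ is preserved by isomorphisms whose two coding radii have a finite moment of order $\theta>1/2$. Throughout $1/2<\theta<1$ the complete invariant is its tangent line at $\alpha=1$. At $\theta=1$ it becomes the whole function. The necessary conditions do not use the $b$-adic assumption, but the construction does, since it pairs words of exactly equal probability. We do not know whether Theorem~\ref{th_main} holds for arbitrary masses, or what replaces it when $\alpha_c=1$.

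\begin{thebibliography}{99}
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971, Section XV.5.
\bibitem{gabor} U.~Gabor, Moments of finitary factor maps between Bernoulli processes, arXiv preprint.
\bibitem{gk} C.~Greene and D.~J.~Kleitman, Strong versions of Sperner's theorem, \emph{J. Combin. Theory Ser. A} 20 (1976), 80--88.
\bibitem{hp} N.~Harvey and Y.~Peres, An invariant of finitary codes with finite expected square root coding length, \emph{Ergodic Theory Dynam. Systems} 31 (2011), 77--90.
\bibitem{ks} M.~Keane and M.~Smorodinsky, Bernoulli schemes of the same entropy are finitarily isomorphic, \emph{Ann. of Math.} 109 (1979), 397--406.
\bibitem{kss} M.~Kova\v{c}evi\'c, I.~Stanojevi\'c and V.~\v{S}enk, Some properties of R\'enyi entropy over countably infinite alphabets, arXiv:1106.5130.
\bibitem{mesh} L.~D.~Meshalkin, A case of isomorphism of Bernoulli schemes, \emph{Dokl. Akad. Nauk SSSR} 128 (1959), 41--44.
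\bibitem{parry} W.~Parry, Finitary isomorphisms with finite expected code lengths, \emph{Bull. London Math. Soc.} 11 (1979), 170--176.
\bibitem{ros} H.~P.~Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, \emph{Israel J. Math.} 8 (1970), 273--303.
\bibitem{schmidt} K.~Schmidt, Invariants for finitary isomorphisms with finite expected code lengths, \emph{Invent. Math.} 76 (1984), 33--40.
\end{thebibliography}
\end{document}
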